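\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}

\title{Sharp Thresholds for Tolerantly Testing Halfspaces\\
from Sublinear Samples under Gaussian Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

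\begin{document}
\maketitle

\begin{abstract}
We consider two tasks that ask how well a halfspace can fit the data without asking for the
halfspace. In both, we receive labeled examples $(x,y)\in\R^d\times\{\pm1\}$ with $x$ standard
Gaussian and $y$ arbitrary, and $\opt$ denotes the smallest 0-1 loss of a halfspace. The first task
is to output a number between $\opt-\eps$ and $C\cdot\opt+\eps$. The second, tolerant testing, is to
distinguish $\opt\le\eps_1$ from $\opt\ge\eps_2$.

We prove that the best ratio $C$ attainable with $o(d)$ samples is exactly
$C_*=1/(4\Phi(-\sqrt{2\ln 2}))\approx2.092$. For every fixed $\eps$, this ratio is achieved with
$d^{1-\Omega(1)}$ samples, while any smaller ratio needs $\Omega(d)$ samples once $\eps$ is a small
constant. For testing, we characterize the pairs $(\eps_1,\eps_2)$ for which $d^{1-\Omega(1)}$
samples suffice, and show that all other pairs need $\Omega(d)$. Finally, for
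$\eps_1\sqrt{\log(1/\eps_1)}\ll\eps_2\le\sqrt{\eps_1}$, we show that the sample complexity is
$d^{1-\tilde\Theta(\eps_2^4/\eps_1^2)}$. Our lower bounds hold against all algorithms, and our
algorithms run in time linear in the size of the sample.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background and Problem Motivation}

A halfspace is a function $f(x)=\sign(\dotp{w}{x}-b)$ on $\R^d$; we count the two constant
functions as halfspaces. Learning one from Gaussian examples takes $\Omega(d)$ samples, even with
clean labels. Before paying for that many labels, one would like to know whether a good halfspace
exists at all. This paper determines when that can be decided from $o(d)$ samples, with no
assumption on the labels.

Throughout, $\D$ is a distribution on $\R^d\times\{\pm1\}$ whose marginal on $\R^d$ is
$\normal(0,I)$, and
\[
\opt=\opt(\D)=\min_{f\text{ a halfspace}}\ \pr_{(x,y)\sim\D}[f(x)\ne y]\;.
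\]
We state the decision and approximation versions of the question, following the definitions of
Parnas, Ron and Rubinfeld~\cite{PRR06}.

\begin{problem}[Tolerantly Testing Halfspaces with Gaussian Marginals]\label{prob:test}
Let $0<\eps_1<\eps_2\le1/2$. From i.i.d.\ samples of $\D$, accept if $\opt\le\eps_1$ and reject if
$\opt\ge\eps_2$, in each case with probability at least $2/3$.
\end{problem}

\begin{problem}[Estimating $\opt$ with Gaussian Marginals]\label{prob:est}
Let $C\ge1$ and $0<\eps<1/2$. From i.i.d.\ samples of $\D$, output a number that lies in
$[\opt-\eps,\ C\cdot\opt+\eps]$ with probability at least $2/3$.
\end{problem}

Without tolerance, testing is much cheaper than learning. Matulef, O'Donnell, Rubinfeld and
Servedio~\cite{MORS10} showed that halfspaces can be recognized from the two numbers $\E[y]$ and
$\|\E[yx]\|$. Balcan, Blais, Blum and Yang~\cite{BBBY12} estimated these from $\tilde O(\sqrt d)$
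samples and proved a nearly matching lower bound, and Harms~\cite{Har19} extended the upper bound
to rotation-invariant marginals. Later work treats distribution-free~\cite{BFH21},
relative-error~\cite{CDH26} and distribution-robust~\cite{CFHS26} testing. A test based on these
two numbers has little tolerance: it fails once $\eps_1\gg\eps_2^2$
(Proposition~\ref{prop:match} below), so it gives no constant ratio in Problem~\ref{prob:est}.

Kong and Valiant~\cite{KV18} studied the same question under the name of estimating learnability.
For least-squares regression on isotropic data, they estimate the optimal loss from $O(\sqrt d)$
samples without a model for the labels. For classification, they obtain the same sample size when
the labels follow a logistic model.

For arbitrary labels, uniform convergence solves Problem~\ref{prob:est} with $C=1$ from
$O(d/\eps^2)$ samples. To our knowledge, no $o(d)$ bound was known for any constant $C$. We
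therefore ask:
\begin{center}
\emph{How accurately can $\opt$ be determined from $o(d)$ samples?}
\end{center}

\subsection{Our Results and Techniques}

Let $\Phi$ be the standard Gaussian distribution function, and set
\[
\eps_*=2\Phi\big(-\sqrt{2\ln2}\big)\approx0.239\;,\qquad C_*=\frac1{2\eps_*}\approx2.092\;.
\]
Our first theorem identifies the optimal ratio for Problem~\ref{prob:est}.

\begin{theorem}\label{thm:est}
Let $d\ge2$.
\begin{enumerate}[label=(\alph*)]
\item For every $\eps$, Problem~\ref{prob:est} with $C=C_*$ can be solved with
$n=O_\eps(d^{1-\gamma})$ samples and $O_\eps(nd)$ arithmetic operations, where
$\gamma=\exp(-O(\eps^{-2}\log(1/\eps)))$.
\item If $C<C_*$ and $\eps<(1-C/C_*)/4$, every algorithm for Problem~\ref{prob:est} uses more than
$(d-1)/4$ samples.
\end{enumerate}
\end{theorem}

For Problem~\ref{prob:test} we classify all pairs $(\eps_1,\eps_2)$. The boundary is given by a
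problem in the plane. For a subspace $V$, let $\opt_V$ be the smallest error of a halfspace whose
weight vector lies in $V$, and write $\opt_{e_1}$ when $V$ is the first coordinate axis. Define
\begin{equation}\label{eq:psi}
\Psi(\eps)=\sup\big\{\opt_{e_1}(\D)\ :\ \D\text{ on }\R^2\times\{\pm1\},\ \ \opt(\D)\le\eps,\ \
\E[y\,x_2\mid x_1]=0\big\}\;.
\end{equation}

\begin{theorem}\label{thm:test}
Let $d\ge2$ and $0<\eps_1<\eps_2\le1/2$.
\begin{enumerate}[label=(\alph*)]
\item If $\eps_2>\Psi(\eps_1)$, then Problem~\ref{prob:test} can be solved with
$O_{\eps_1,\eps_2}(d^{1-\gamma})$ samples, for some $\gamma=\gamma(\eps_1,\eps_2)>0$.
\item If $\eps_2\le\Psi(\eps_1)$, then every algorithm uses more than $(d-1)/4$ samples.
\end{enumerate}
Moreover, $\min\{2\eps,1/2\}\le\Psi(\eps)\le C_*\eps$ for all $\eps$, and
$\Psi(\eps_*)=C_*\eps_*=1/2$.
\end{theorem}

In particular, at every noise level, a gap of a factor $2$ costs a linear number of samples, and a
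gap of a factor $2.1$ costs polynomially fewer. Our last theorem shows that the exponent
must approach $1$ as the tolerance grows, and determines how fast.

\begin{theorem}\label{thm:exp}
Let $0<\eps_1<\eps_2\le1/16$ and $\ell=\ln(1/\eps_1)$.
\begin{enumerate}[label=(\alph*)]
\item Problem~\ref{prob:test} requires $\Omega_{\eps_1,\eps_2}\big(d^{1-O(\eps_2^4/\eps_1^2)}\big)$
samples, even if $y$ is a function of $x$.
\item If $A\eps_1\sqrt\ell\le\eps_2\le\sqrt{\eps_1}$ for a large enough absolute constant $A$, then
$O_{\eps_1,\eps_2}\big(d^{1-\Omega(\eps_2^4/(\eps_1\ell)^2)}\big)$ samples suffice.
\end{enumerate}
\end{theorem}

\paragraph{Discussion.}
With $\eps_1=\eps$ and $\eps_2=(C+3)\eps$, Theorem~\ref{thm:exp}(a) shows that any constant ratio
$C$ in Problem~\ref{prob:est} needs $d^{1-O_C(\eps^2)}$ samples for small $\eps$. So the $\sqrt d$
rates of~\cite{BBBY12,KV18} do not extend to arbitrary labels, and neither does any fixed exponent
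below $1$.

Two quantitative questions remain. We have no closed form for $\Psi$ below $\eps_*$, and for
$\Psi(\eps_1)<\eps_2\le C_*\eps_1$ our $\gamma$ comes from a compactness argument. Also, we only
locate the best $\gamma$ in Theorem~\ref{thm:est}(a) between $\exp(-\tilde O(\eps^{-2}))$ and
$O(\eps^2)$.

\paragraph{Technical Overview.}
We build on the construction that Diakonikolas, Kane and Zarifis~\cite{DKZ20} used to prove
Statistical Query lower bounds for agnostic learning. They hide, along a random direction, a
piecewise constant $\pm1$ function that correlates with a halfspace although its low moments
vanish. They find it by sliding breakpoints along a curve on which the moments stay fixed. We use
such functions for lower bounds on sample size, and also to analyze an algorithm.

Consider the alternating function with breakpoints $0$ and $\pm\sqrt{2\ln2}$. Its moments of
degree $0$ and $1$ vanish, and it is at distance $\eps_*$ from $\sign(z)$. Hidden along a random
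direction, it looks like random labels until $\Omega(d)$ samples have been seen. This rules out
ratios below $C_*$.

The main point is that no example is worse. Call a subspace $V$ stationary if, given the
projection of $x$ on $V$, the label is uncorrelated with the remaining coordinates. We prove that
then $\opt_V\le C_*\opt$. On each fiber over $V$, the optimal halfspace is a one-dimensional
threshold function. To handle all thresholds, we slide the three breakpoints while keeping the first
moment at zero. Each function on this curve minimizes a Lagrangian pointwise, and the Lagrange
multipliers define a randomized halfspace in $V$ with the required error.

A stationary subspace can be grown one direction at a time. With $o(d)$ samples we cannot
approximate these directions. However, each of them is a linear combination of tree-shaped
contractions of the Hermite tensors of the label, and all that we need are their inner products.
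The contraction along a tree with $N$ vertices can be estimated from $O(d^{1-1/N})$ samples. We
therefore run the whole procedure symbolically, and estimate $\opt_V$ without finding $V$.

For Theorem~\ref{thm:exp}(a), we construct two Boolean functions that share
$\Omega(\eps_1^2/\eps_2^4)$ moments, one close to a halfspace and one far from all halfspaces. As
in~\cite{DKZ20}, we first match moments with bounded functions and then round. A hybrid argument
converts matching moments into a sample lower bound.

\paragraph{Related Techniques.}
Growing a subspace by conditional moments is the method of Diakonikolas, Iakovidis, Kane and
Zarifis~\cite{DIKZ25}. They show that first moments suffice to learn linear classifiers to error
$O(\opt)+\eps$, from a number of samples linear in $d$. What is new here is the sharp constant and
the simulation with sublinearly many samples. Our tree statistics generalize the path statistics
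of~\cite{KV18}, where exponents of the form $1-1/N$ also occur. Tree expansions of iterative
algorithms are familiar from approximate message passing~\cite{BLM15,MW22}. The second moment
calculation in Proposition~\ref{prop:linear} follows the testing lower bound of~\cite{DKS17}.
Duality was used to match moments in~\cite{DKPZ21}, and the error bound for the direction $\E[yx]$
in Section~\ref{ssec:star} is known; see~\cite{DKS18}.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.}
We write $\phi$ for the standard Gaussian density and $x_V$ for the projection of $x$ on $V$. The
norm $\|\cdot\|$ of a vector or tensor is the Euclidean norm of its entries. For a function,
$\|\cdot\|_p$ is the Gaussian $L^p$ norm. We identify $\D$ with its regression function
$\eta(x)=\E[y\mid x]$, so that $f$ has error $(1-\E[\eta f])/2$. Constants in $O(\cdot)$ and
$\Omega(\cdot)$ depend only on the parameters shown as subscripts.

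\paragraph{Hermite Analysis.}
Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials, and let $f^{\le m}$ be the part of $f$
of degree at most $m$. The symmetric Hermite tensors $H_j(x)$ are defined by
$e^{\dotp{u}{x}-\|u\|^2/2}=\sum_j H_j(x)[u,\dots,u]/j!$. Given vectors $u_1,\dots,u_r$ and a
multi-index $\alpha$, we write $u^\alpha$ for the list that contains $\alpha_i$ copies of $u_i$.

\begin{fact}[see, e.g.,~\cite{Jan97}]\label{fct:hermite}
The following hold under the standard Gaussian.
\begin{enumerate}[label=(\roman*)]
\item $\E[\dotp{H_j(x)}{M}^2]\le j!\,\|M\|^2$ for every tensor $M$ of order $j$.
\item If $u_1,\dots,u_r$ are orthonormal, then
$H_{|\alpha|}(x)[u^\alpha]=\sqrt{\alpha!}\,\prod_i h_{\alpha_i}(\dotp{u_i}{x})$.
\item $\E[h_i(\dotp{u}{x})h_j(\dotp{v}{x})]=\Ind\{i=j\}\dotp{u}{v}^j$ for unit vectors $u,v$.
\item $\|q\|_2\le3^k\|q\|_1$ for every polynomial $q$ of degree at most $k$.
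\end{enumerate}
\end{fact}

We set $T_j=\E[yH_j(x)]$. By (i), $\|T_j\|\le\sqrt{j!}$.

\paragraph{Halfspaces.}
In each dimension the halfspaces form a compact subset of $L^2$, so the minima defining $\opt$ and
$\opt_V$ are attained. We need three more standard facts (see, e.g.,~\cite{KOS08} for the last).

\begin{fact}\label{fct:half}
\begin{enumerate}[label=(\roman*)]
\item If $\eta(x)$ depends only on $x_V$, then $\opt=\opt_V$.
\item If unit vectors $u,v$ have angle $\vartheta$, then $\sign(\dotp{u}{x}-b)$ and
$\sign(\dotp{v}{x}-b)$ disagree with probability at most $(\vartheta/\pi)e^{-b^2/2}$.
\item If $f$ is a halfspace, or the indicator that $\dotp{u}{x}$ lies in an interval, then
$\|f-f^{\le m}\|_2=O(m^{-1/4})$.
\end{enumerate}
\end{fact}

\begin{proof}
For (i), fix $x_{V^\perp}$; a halfspace then becomes a halfspace on $V$. For (ii), project on the
plane of $u,v$. The radius exceeds $|b|$ with probability $e^{-b^2/2}$, and on each such circle the
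two functions differ on a fraction at most $\vartheta/\pi$. For (iii), let $a_j$ be the Hermite
coefficients of $\sign(z-b)$. By (ii), $\sum_j(1-\cos^j\vartheta)a_j^2\le2\vartheta/\pi$. Take
$\vartheta=m^{-1/2}$. The indicator of an interval is half the difference of two halfspaces.
\end{proof}

If $v$ is a uniformly random unit vector in $\R^d$ and $u$ is a fixed unit vector, then the even
moments of $\dotp{u}{v}$ are at most those of $\normal(0,1/d)$. Hence
\begin{equation}\label{eq:sphere}
\E\big[e^{\lambda\dotp{u}{v}^2}\big]\le(1-2\lambda/d)^{-1/2}\qquad(0\le\lambda<d/2)\;.
\end{equation}

\section{Sublinear Upper Bound for Estimating OPT}\label{sec:upper}

This section proves Theorem~\ref{thm:est}(a). The proof rests on the following notion.

\begin{definition}[Stationary Subspace]
A subspace $V\subseteq\R^d$ is $(m,\theta)$-stationary for $\D$ if
$\|\E[y\,q(x_V)\,x_{V^\perp}]\|\le\theta\|q\|_2$ for every polynomial $q$ on $V$ of degree at most
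$m$.
\end{definition}

We show that a stationary subspace contains a good halfspace, and that the error of this halfspace
can be estimated from few samples.

\begin{proposition}\label{prop:structure}
If $V$ is $(m,\theta)$-stationary, then $\opt_V\le C_*\opt+O(\theta+m^{-1/4})$.
\end{proposition}

\begin{proposition}\label{prop:alg}
For every integer $m\ge1$ and $0<\theta\le1$, there are $N=(m+1)^{O(1/\theta^2)}$ and an algorithm
with the following guarantee. It uses $n=O_{m,\theta}(d^{1-1/N})$ samples and $O_{m,\theta}(nd)$
operations. With probability at least $9/10$, its output is within $O(m^{-1/4})$ of $\opt_V$ for
some $(m,\theta)$-stationary subspace $V$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:est}(a)]
Run the algorithm of Proposition~\ref{prop:alg} with $\theta=c\eps$ and
$m=\lceil(c\eps)^{-4}\rceil$, for a small constant $c>0$. The output is at least $\opt-\eps$,
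because $\opt_V\ge\opt$. It is at most $C_*\opt+\eps$, by Proposition~\ref{prop:structure}. The
sample bound holds with $\gamma=1/N$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:structure}}\label{ssec:structure}

The constant $C_*$ comes from the following one-dimensional inequality.

\begin{lemma}\label{lem:oned}
There are a nondecreasing function $\kappa:\R\to[-1,1]$ and an even function $\nu:\R\to[0,1/2]$,
nonincreasing on $[0,\infty)$, with the following property. For every $\tau\in\R$ and every pair of
random variables $z\sim\normal(0,1)$ and $y\in\{\pm1\}$,
\begin{equation}\label{eq:oned}
\frac{1+\kappa(\tau)\,\E[y]}{2}\ \le\ C_*\Big(\pr[y\ne\sign(z-\tau)]+\nu(\tau)\,\E[yz]\Big)\;.
\end{equation}
\end{lemma}

\begin{proof}
It is enough to treat $\tau\ge0$, with $\kappa(0)=0$. Indeed, replacing $(z,y)$ by $(-z,-y)$ then
gives~\eqref{eq:oned} for $\tau<0$, with $\kappa$ extended as an odd function and $\nu$ as an even
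one.

\emph{A curve of functions with zero first moment.}
For $t\ge0$, let
\[
L=\sqrt{2\ln(2\cosh t)}\;,\qquad \tau=t/L\;,\qquad s=t/L^2\;.
\]
The function $L$ is increasing and exceeds $1$. Since $1/s=2+2\ln(1+e^{-2t})/t$ for $t>0$, the
function $s$ increases from $0$ to $1/2$. Since $\tau^2=ts$, the map $t\mapsto\tau$ is an increasing
bijection of $[0,\infty)$. Therefore
\[
\kappa(\tau)=\min\{1,C_*s\}\;,\qquad \nu(\tau)=1/(2L)
\]
are well defined and have the required ranges and monotonicity.

Let $g_t:\R\to\{\pm1\}$ equal $+1$ exactly on $(-\infty,\tau-L)\cup[\tau,\tau+L)$. The choice of
$L$ gives
\begin{equation}\label{eq:dens}
\phi(\tau\mp L)=\phi(\tau)\,\frac{e^{\pm t}}{2\cosh t}\;.
\end{equation}
Hence $\E[g_t(z)z]=2\big(\phi(\tau)-\phi(\tau-L)-\phi(\tau+L)\big)=0$ for all $t$. Define
\begin{align*}
p&=\pr[g_t(z)=1]=\Phi(\tau-L)+\Phi(\tau+L)-\Phi(\tau)\;,\\
\beta&=\pr[g_t(z)\ne\sign(z-\tau)]=\Phi(\tau-L)+1-\Phi(\tau+L)\;.
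\end{align*}
At $t=0$ we have $p=1/2$ and $\beta=\eps_*$. As $t\to\infty$, we have $\tau\to\infty$ and
$\tau-L=(s-1)L\to-\infty$, so $p$ and $\beta$ tend to $0$.

We differentiate in $t$. We have $LL'=\tanh t$ and $\tau'=1/L-sL'$. Together
with~\eqref{eq:dens}, this gives
\begin{equation}\label{eq:flow}
p'=-\phi(\tau)L'\tanh t\le0\;,\qquad
\beta'=\phi(\tau)\big(\tau'\tanh t-L'\big)=s\,p'\;.
\end{equation}
In particular, $0\le p\le1/2$. Consider the affine function $\Lambda_t(a)=\beta+s(a-p)$.
By~\eqref{eq:flow}, $\partial_t\Lambda_t(a)=s'(a-p)$. Thus $\Lambda_t(1/2)$ is nondecreasing in
$t$, while $\Lambda_t(0)$ is nonincreasing with limit $0$. We conclude that
\begin{equation}\label{eq:ends}
\Lambda_t(1/2)\ge\eps_*\;,\qquad\Lambda_t(0)\ge0\;.
\end{equation}

\emph{Each function on the curve is extremal.}
Let
\[
J(z,y)=\Ind\{y\ne\sign(z-\tau)\}-s\,\Ind\{y=1\}+\nu(\tau)\,yz\;.
\]
Then $J(z,1)-J(z,-1)=(z-\tau)/L-\sign(z-\tau)$, which is negative exactly where $g_t(z)=1$ (with
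$\sign(0)=1$). So $J(z,y)\ge J(z,g_t(z))$ pointwise. Taking expectations and writing $a=\pr[y=1]$,
we get
\[
\pr[y\ne\sign(z-\tau)]+\nu(\tau)\,\E[yz]\ \ge\ \Lambda_t(a)\;.
\]
The left side of~\eqref{eq:oned} equals $1/2+\kappa(\tau)(a-1/2)$. If $C_*s\le1$,
then~\eqref{eq:ends} gives
\[
C_*\Lambda_t(a)=C_*\Lambda_t(1/2)+C_*s(a-1/2)\ge1/2+\kappa(\tau)(a-1/2)\;.
\]
If $C_*s>1$, then $\kappa(\tau)=1$, and~\eqref{eq:ends} gives $C_*\Lambda_t(a)\ge C_*sa\ge a$. In
both cases~\eqref{eq:oned} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
Let $f(x)=\sign(\dotp{w}{x}-b)$ have error $\opt$. If $w\in V$, there is nothing to prove.
Otherwise, write $w=w_V+\sigma u$ with $\sigma>0$ and $u\in V^\perp$ a unit vector. Put
\[
z=\dotp{u}{x}\;,\qquad \tau=(b-\dotp{w_V}{x})/\sigma\;.
\]
Then $f(x)=\sign(z-\tau)$, the variable $\tau$ is a function of $x_V$, and $z$ is independent of
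$x_V$. Apply Lemma~\ref{lem:oned} conditionally on $x_V$ and average:
\begin{equation}\label{eq:avg}
\frac{1+\E[\kappa(\tau)y]}{2}\le C_*\big(\opt+\E[\nu(\tau)yz]\big)\;.
\end{equation}

The function $-\kappa(\tau)$ is the average of $\sign(-\kappa(\tau)-\xi)$ over $\xi$ uniform in
$[-1,1]$. Since $\kappa$ is monotone, each of these agrees almost everywhere with a halfspace whose
weight vector is in $V$. The left side of~\eqref{eq:avg} is their average error, so it is at least
$\opt_V$.

Next, $\nu(\tau)=\int_0^{1/2}\Ind\{\nu(\tau)>\xi\}\,d\xi$, and each event here says that
$\dotp{w_V}{x}$ lies in an interval. Let $q(x_V)$ be the part of $\nu(\tau)$ of degree at most $m$.
Then $\|q\|_2\le1/2$, and $\|\nu(\tau)-q\|_2=O(m^{-1/4})$ by Fact~\ref{fct:half}(iii).
Stationarity and the Cauchy--Schwarz inequality give $\E[\nu(\tau)yz]\le\theta/2+O(m^{-1/4})$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:alg}}\label{ssec:alg}

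Let $G$ be a tree. Place the tensor $T_j$ at every vertex of degree $j$, and contract one pair of
indices along every edge. We call the resulting number the \emph{value} of $G$. For example, a
single vertex has value $\E[y]$, and a single edge has value $\|\E[yx]\|^2$.

\begin{lemma}\label{lem:trees}
For every $N\ge1$ and $\delta>0$, the values of all trees with at most $N$ vertices can be
estimated simultaneously within $\delta$, with probability at least $9/10$, using
$n=O_{N,\delta}(d^{1-1/N})$ samples and $O_N(nd)$ operations.
\end{lemma}

\begin{proof}
Draw $N$ independent batches of $n_0$ samples. Fix a tree $G$, and give each vertex its own batch.
At a vertex $a$ of degree $j_a$, replace $T_{j_a}$ by the batch average of $yH_{j_a}(x)$, which we
write as $T_{j_a}+Z_a$. Our estimate is the resulting contraction. The tensors $Z_a$ are
independent and centered. By Fact~\ref{fct:hermite}(i), the covariance operator of $Z_a$ has norm
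at most $j_a!/n_0$.

By multilinearity, the error of the estimate is $\sum_S X_S$, where $S$ ranges over the nonempty
sets of vertices, and $X_S$ is the contraction with $Z_a$ at the vertices in $S$ and $T_{j_a}$
elsewhere. The $X_S$ are centered and pairwise orthogonal. Write
$X_S=\dotp{\bigotimes_{a\in S}Z_a}{M_S}$. The deterministic tensor $M_S$ is a tensor product. It has
one $d\times d$ identity matrix for each edge inside $S$. It also has, for each component of
$G\setminus S$, the contraction of the tensors $T_{j_a}$ along the edges of that component.

Contracting two tensors along one index gives a tensor of norm at most the product of their norms.
Since $G$ is a tree, at most $|S|-1$ edges lie inside $S$. Hence
$\|M_S\|^2\le d^{|S|-1}\prod_{a\notin S}j_a!$, and
\[
\E[X_S^2]\le\|M_S\|^2\prod_{a\in S}\frac{j_a!}{n_0}=O_N\big(d^{|S|-1}/n_0^{|S|}\big)\;.
\]
If $n_0\ge Bd^{1-1/N}$ with $B\ge1$, this is $O_N(1/B)$. Chebyshev's inequality and a union bound
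over the $O_N(1)$ trees give the accuracy claim for $B=O_{N,\delta}(1)$.

To compute the estimate, contract from the leaves. Each step evaluates
$H_j(x)[v_1,\dots,v_{j-1},\cdot\,]$ on a batch. This vector is a linear combination of
$x,v_1,\dots,v_{j-1}$ whose coefficients are fixed polynomials in their inner products, so it costs
$O_N(d)$ operations per sample.
\end{proof}

We now associate a vector $v_R\in\R^d$ with every rooted tree $R$. If the children of the root
have subtrees $R_1,\dots,R_j$, with $j\ge0$, then $v_R=T_{j+1}[v_{R_1},\dots,v_{R_j},\cdot\,]$. A
\emph{description} of a vector $u$ is a finite list of coefficients with $u=\sum_R\lambda_Rv_R$.
Its \emph{weight} is $\sum_R|\lambda_R|$, and its \emph{size} is the largest number of vertices of a
tree that it uses. Descriptions have two useful properties.
\begin{enumerate}[label=(\arabic*)]
\item From descriptions of $u_1,\dots,u_j$ of size at most $M$, we can write descriptions of their
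linear combinations. By multilinearity, we can also write a description of
$T_{j+1}[u_1,\dots,u_j,\cdot\,]$ of size at most $jM+1$, whose weight is at most the product of the
weights. This needs no samples.
\item The number $\dotp{v_R}{v_{R'}}$ is the value of the tree obtained by joining the two roots.
So estimates of tree values within $\delta$ give the inner product of two described vectors of
weight at most $W$ within $W^2\delta$.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
Let $r_0=\lfloor4/\theta^2\rfloor$ and $N=2(m+1)^{r_0+1}$. We apply Lemma~\ref{lem:trees} once, and
condition on all its estimates being accurate. The rest of the algorithm is deterministic. In this
proof, $o(1)$ denotes a quantity that tends to $0$ with $\delta$, at a rate depending only on $m$
and $\theta$, and not on $d$ or $\D$. We run at most $r_0+1$ rounds, so a single
$\delta=\delta(m,\theta)$ makes all such terms as small as we need.

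After $r$ rounds, the algorithm holds descriptions of vectors $u_1,\dots,u_r$, of size at most
$(m+1)^r$ and weight $O_{m,\theta}(1)$. The invariant is that there are orthonormal vectors
$\bar u_1,\dots,\bar u_r$ with $\|u_i-\bar u_i\|=o(1)$. We start with $r=0$. Let $V$ be the span of
the $\bar u_i$. For $|\alpha|\le m$, put
\[
h_\alpha(x)=\prod_{i\le r}h_{\alpha_i}(\dotp{\bar u_i}{x})\;,\qquad
\bar b_\alpha=\E[y\,h_\alpha(x)\,x_{V^\perp}]\;.
\]
By Fact~\ref{fct:hermite}(ii), $\bar b_\alpha$ is the projection of
$T_{|\alpha|+1}[\bar u^\alpha,\cdot\,]/\sqrt{\alpha!}$ on $V^\perp$. The subspace $V$ is
$(m,\theta)$-stationary if and only if the Gram matrix of the $\bar b_\alpha$ has operator norm at
most $\theta^2$.

\emph{One round.}
Write a description of $g_\alpha=T_{|\alpha|+1}[u^\alpha,\cdot\,]/\sqrt{\alpha!}$. Compute estimates
$c_{\alpha,i}$ of $\dotp{g_\alpha}{u_i}$, and let $b_\alpha=g_\alpha-\sum_ic_{\alpha,i}u_i$. These
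descriptions have size at most $(m+1)^{r+1}$ and weight $O_{m,\theta}(1)$. Since
$\|T_j\|\le\sqrt{j!}$, we have $\|b_\alpha-\bar b_\alpha\|=o(1)$. Thus the estimated Gram matrix of
the $b_\alpha$ is within $o(1)$ of the Gram matrix of the $\bar b_\alpha$. Let $\lambda$ be its
largest eigenvalue, with unit eigenvector $(a_\alpha)$.

If $\lambda\le\theta^2/2$, we stop; in this case $V$ is $(m,\theta)$-stationary. Otherwise, we set
$u_{r+1}=\lambda^{-1/2}\sum_\alpha a_\alpha b_\alpha$. The vector
$\bar b=\sum_\alpha a_\alpha\bar b_\alpha$ lies in $V^\perp$ and satisfies
$\|\bar b\|^2=\lambda+o(1)\ge\theta^2/4$. So $\bar u_{r+1}=\bar b/\|\bar b\|$ maintains the
invariant.

\emph{Number of rounds.}
When we add a vector, define
$Q_{r+1}(x)=\dotp{\bar u_{r+1}}{x}\sum_\alpha a_\alpha h_\alpha(x)$. It has unit norm, and
$\E[yQ_{r+1}]=\|\bar b\|\ge\theta/2$. It is orthogonal to $Q_1,\dots,Q_r$, because these depend only
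on $x_V$. By Bessel's inequality, we add at most $r_0$ vectors. So the algorithm stops within
$r_0+1$ rounds, and it uses only trees with at most $N$ vertices.

\emph{Output.}
For $|\alpha|\le m$ we have
$\E[yh_\alpha]=T_{|\alpha|}[u^\alpha]/\sqrt{\alpha!}+o(1)$. The main term is either $\E[y]$ or an
inner product of described vectors, so we know it within $o(1)$. For a halfspace $f$ on $V$, given
in the coordinates $\dotp{\bar u_i}{x}$, these numbers determine $\E[yf^{\le m}]$ within $o(1)$. By
Fact~\ref{fct:half}(iii), they determine the error of $f$ within $O(m^{-1/4})$. We output the
smallest estimated error over a finite $m^{-1/4}$-net, in $L^2$, of the halfspaces on $\R^r$. All the
work after Lemma~\ref{lem:trees} is independent of $d$.
\end{proof}

\section{Sharp Threshold for Tolerant Testing}\label{sec:threshold}

Here we prove Theorem~\ref{thm:test} and deduce Theorem~\ref{thm:est}(b). The two directions come
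from the next two propositions.

\begin{proposition}\label{prop:compact}
The supremum in~\eqref{eq:psi} is attained. Moreover, for all $\eps,\zeta>0$ and all sufficiently
large $m$, the following holds in every dimension: if $\opt\le\eps$ and $V$ is
$(m,1/m)$-stationary, then $\opt_V\le\Psi(\eps)+\zeta$.
\end{proposition}

\begin{proposition}\label{prop:linear}
Let $\eta:\R^2\to[-1,1]$ satisfy $\E[\eta(x)x_2\mid x_1]=0$, and let
$\bar\eta(x_1)=\E[\eta(x)\mid x_1]$. On $\R^d$, let $\D_0$ have regression function
$\bar\eta(x_1)$. For a unit vector $u\perp e_1$, let $\D_u$ have regression function
$\eta(x_1,\dotp{u}{x})$. If $u$ is uniformly random and $n\le(d-1)/4$, then
$\E_u[\D_u^{\otimes n}]$ and $\D_0^{\otimes n}$ are at total variation distance less than $0.33$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
For (a), write $\eps_2=\Psi(\eps_1)+3\zeta$. Take $m$ so large that
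Proposition~\ref{prop:compact} applies to $\eps_1,\zeta$ and the error in
Proposition~\ref{prop:alg} is less than $\zeta$. Run that algorithm with $\theta=1/m$, and accept
when the output is below $\Psi(\eps_1)+2\zeta$. This is correct when $\opt\le\eps_1$ by
Proposition~\ref{prop:compact}, and when $\opt\ge\eps_2$ because $\opt_V\ge\opt$.

For (b), apply Proposition~\ref{prop:linear} to a maximizer $\eta$ for $\Psi(\eps_1)$. Every $\D_u$
has $\opt\le\eps_1$, and $\opt(\D_0)=\Psi(\eps_1)\ge\eps_2$ by Fact~\ref{fct:half}(i). A tester
would distinguish the two with advantage at least $1/3$.

It remains to bound $\Psi$. For the distributions in~\eqref{eq:psi}, the first axis is
$(m,0)$-stationary for every $m$. Proposition~\ref{prop:structure} therefore gives
$\Psi(\eps)\le C_*\eps$. In the other direction, let $y=\sign(|x_2|-\tau)$, where
$\pr[y=1]=\min\{2\eps,1/2\}$. Then $\E[yx_2\mid x_1]=0$, the halfspace $\sign(x_2-\tau)$ has error
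at most $\eps$, and $\opt_{e_1}=\min\{2\eps,1/2\}$. Finally, let $y=g_0(x_2)$, with $g_0$ from the
proof of Lemma~\ref{lem:oned}. Then $\E[yx_2\mid x_1]=0$, $\opt\le\eps_*$ and $\opt_{e_1}=1/2$.
Hence $\Psi(\eps_*)=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}(b)]
The hypothesis gives $C\eps_*+\eps<1/2-\eps$. So the estimator solves Problem~\ref{prob:test} with
$\eps_1=\eps_*$ and $\eps_2=1/2=\Psi(\eps_*)$, and Theorem~\ref{thm:test}(b) applies.
\end{proof}

\begin{remark}
Theorem~\ref{thm:est}(b) also holds when $y$ is promised to be a function of $x$. So does the
testing lower bound for $\eps_2<\min\{2\eps_1,1/2\}$. In the two explicit examples above, $\D_u$
already has deterministic labels, and under $\D_0$ the label is independent of $x$. Replace $\D_0$
by a random function: cut the first axis into $M$ intervals of equal mass, and give each an
independent label with the same bias. This moves the law of $n$ samples by at most $n^2/M$. By
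Fact~\ref{fct:half}(i), Hoeffding's inequality and a union bound over the endpoints, the distance
of this function to halfspaces tends to $\opt(\D_0)$ in probability as $M\to\infty$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:compact}}

The functions $\eta:\R^2\to[-1,1]$ form a weakly sequentially compact subset of $L^2$. A weakly
convergent sequence converges uniformly when tested against a compact set, such as the halfspaces.
So $\opt$ and $\opt_{e_1}$ are continuous along such sequences. The constraint
$\E[\eta x_2\mid x_1]=0$ says that $\E[\eta\,h_j(x_1)x_2]=0$ for all $j$, so it passes to weak
limits. This shows that the supremum is attained.

Suppose that the second statement fails for infinitely many $m$, with counterexamples $\D_m$ and
$V_m$. Choose unit vectors $v\in V_m$ and $u\in V_m^\perp$ whose span contains the weight vector of
an optimal halfspace. Let $z_1=\dotp{v}{x}$ and $z_2=\dotp{u}{x}$. If one of the two subspaces is
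zero, use an independent Gaussian for that coordinate instead. The function
$\eta_m(z_1,z_2)=\E[y\mid z_1,z_2]$ satisfies
\[
\opt(\eta_m)\le\eps\;,\qquad \opt_{e_1}(\eta_m)\ge\opt_{V_m}(\D_m)>\Psi(\eps)+\zeta\;,
\]
and $|\E[\eta_mh_j(z_1)z_2]|\le1/m$ for all $j\le m$. A weak limit point of the $\eta_m$ is then
feasible in~\eqref{eq:psi} and has $\opt_{e_1}\ge\Psi(\eps)+\zeta$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:linear}}

Let $\Delta=\eta-\bar\eta$, and let $\mathcal L_u$ be the density of $\D_u$ with respect to $\D_0$.
Summing over the two labels gives
\[
\E_{\D_0}[\mathcal L_u\mathcal L_{u'}]
=1+\E\left[\frac{\Delta(x_1,\dotp{u}{x})\,\Delta(x_1,\dotp{u'}{x})}{1-\bar\eta(x_1)^2}\right]\;.
\]
Where $|\bar\eta|=1$ we have $\Delta=0$, and we read the fraction as $0$. For almost every $x_1$,
the function $\Delta(x_1,\cdot)$ has no Hermite terms of degree $0$ or $1$, and its squared norm is
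at most $1-\bar\eta(x_1)^2$. By Fact~\ref{fct:hermite}(iii),
$0\le\E_{\D_0}[\mathcal L_u\mathcal L_{u'}]\le1+\dotp{u}{u'}^2$.

Let $u,u'$ be independent. By~\eqref{eq:sphere} in dimension $d-1$, the $\chi^2$-divergence of
$\E_u[\D_u^{\otimes n}]$ from $\D_0^{\otimes n}$ is at most
\[
\E\big[e^{n\dotp{u}{u'}^2}\big]-1\le\sqrt2-1\;.
\]
The total variation distance is therefore at most $\frac12(\sqrt2-1)^{1/2}<0.33$. \qed

\section{Near-Optimal Bounds on the Exponent}\label{sec:exp}

We turn to Theorem~\ref{thm:exp}. The lower bound combines a moment-matching construction with a
general indistinguishability lemma.

\begin{proposition}\label{prop:match}
There is a constant $c>0$ such that the following holds. Let $0<\eps_1<\eps_2\le1/16$, and let $k$
be an integer with $1\le k\le c\,\eps_1^2/\eps_2^4$. Then there are $f_0,f_1:\R\to\{\pm1\}$ with
$f_0^{\le k}=f_1^{\le k}$, such that $f_0$ is within distance $\eps_1$ of a halfspace and $f_1$ is
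at distance at least $\eps_2$ from every halfspace.
\end{proposition}

\begin{lemma}\label{lem:hybrid}
Let $f_0,f_1:\R\to\{\pm1\}$ satisfy $f_0^{\le k}=f_1^{\le k}$, and let $v\in\R^d$ be a uniformly
random unit vector. The laws of $n$ samples labeled by $f_0(\dotp{v}{x})$ and by
$f_1(\dotp{v}{x})$ are at total variation distance $O_k\big(n\,(n/d)^{(k+1)/4}\big)$.
\end{lemma}

\begin{proof}
Switch the labeling function from $f_0$ to $f_1$ one sample at a time. It suffices to bound the
effect of one switch by $O_k((n/d)^{(k+1)/4})$. Let $x$ be the point being switched, and let $Z$
denote the other $n-1$ labeled samples. The law of $(v,Z,x)$ is the same before and after the
switch. With $\Delta=f_1-f_0$, the distance between the two laws is
$\frac12\E\big|\E[\Delta(\dotp{v}{x})\mid Z,x]\big|$.

Let $v'$ be a conditionally independent copy of $v$ given $Z$. The point $x$ is independent of
$(v,v',Z)$. By the Cauchy--Schwarz inequality and Fact~\ref{fct:hermite}(iii), the distance is at
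most
\[
\tfrac12\,\E\big[\Delta(\dotp{v}{x})\Delta(\dotp{v'}{x})\big]^{1/2}
\le\E\big[|\dotp{v}{v'}|^{k+1}\big]^{1/2}\;.
\]
We can generate $v'$ as a function of the points of $Z$, their labels, and an independent random
seed. The points and the seed are independent of $v$. Once they are fixed, $v'$ takes one of at most
$2^{n-1}$ values. So~\eqref{eq:sphere} gives $\E[e^{d\dotp{v}{v'}^2/4}]\le2^n$, and
$\pr[d\dotp{v}{v'}^2/4>n+t]\le e^{-t}$ for all $t\ge0$. Integrating this tail yields
$\E[|\dotp{v}{v'}|^{k+1}]=O_k((n/d)^{(k+1)/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}(a)]
Let $k=\lfloor c\,\eps_1^2/\eps_2^4\rfloor$. If $k=0$, the claim is trivial once the constant in the
exponent is at least $1/c$. Otherwise, take $f_0,f_1$ from Proposition~\ref{prop:match}. By
Fact~\ref{fct:half}(i), a tester must distinguish the two laws in Lemma~\ref{lem:hybrid}. This
forces $n=\Omega_k(d^{1-4/(k+5)})$.
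\end{proof}

\subsection{Proof of Proposition~\ref{prop:match}}

Choose $a=\Theta(\eps_2)$ with $\pr[|z|\le a]=8\eps_2$, and let $\chi(z)=\sign(z)\Ind\{|z|\le a\}$.
Subtracting $\chi$ from $\sign(z)$ makes the labels random near the origin. We show that a much
smaller perturbation has the same effect on the first $k$ moments.

\begin{lemma}\label{lem:small}
For every $k\ge1$ there is a function $r:\R\to\R$ with $r^{\le k}=\chi^{\le k}$,
$\|r\|_1=O(a^2\sqrt k)$ and $\|r\|_\infty=O(a^2k)$.
\end{lemma}

\begin{proof}
Write $\hat g(\xi)=\int g(z)e^{-i\xi z}dz$. Fix a real Schwartz function $K$ with $0\le\hat K\le1$
and $\hat K=1$ on $[-1,1]$. Let $\omega=\sqrt{8k}$, $K_\omega(z)=\omega K(\omega z)$ and
$r_1=\chi*K_\omega$. The function $\chi$ is the derivative of $X(z)=-\max\{a-|z|,0\}$, and
$\int|X|\,dz=a^2$. Since $r_1=X*K_\omega'$, we have $\|r_1\|_\infty=O(a^2\omega^2)$ and
$\|r_1\|_1\le\int|r_1|\,dz=O(a^2\omega)$.

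The Fourier transform of $\psi=\chi-r_1$ vanishes on $[-\omega,\omega]$ and is at most $a^2|\xi|$ in
absolute value. Let $q$ be a polynomial of degree at most $k$. Since
$\E[h_j(z)e^{i\xi z}]=(i\xi)^je^{-\xi^2/2}/\sqrt{j!}$ and
$\sum_{j\le k}\xi^{2j}/j!\le2^ke^{\xi^2/2}$, we have
$|\widehat{q\phi}(\xi)|\le2^{k/2}e^{-\xi^2/4}\|q\|_2$. Plancherel's identity and
Fact~\ref{fct:hermite}(iv) now give
\[
|\E[\psi q]|\le\frac{a^22^{k/2}\|q\|_2}{2\pi}\int_{|\xi|>\omega}|\xi|e^{-\xi^2/4}\,d\xi
\le a^2\big(3\sqrt2\,e^{-2}\big)^k\|q\|_1\le a^2\|q\|_1\;.
\]
By the Hahn--Banach theorem in Gaussian $L^1$, there is a function $r_2$ with
$\|r_2\|_\infty\le a^2$ and $\E[r_2q]=\E[\psi q]$ for all such $q$. Take $r=r_1+r_2$.
\end{proof}

We round to Boolean values as in~\cite{DKZ20}. The number of pieces does not matter here, so the
following form of Lyapunov's convexity theorem is enough.

\begin{fact}[\cite{Lya40}]\label{fct:lyap}
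Let $I\subseteq\R$ be an interval, let $q_0,\dots,q_k$ be integrable on $I$, and let
$\eta:I\to[-1,1]$ be measurable. There is a measurable $f:I\to\{\pm1\}$ with
$\int_I(f-\eta)q_j\,dz=0$ for all $j$.
\end{fact}

\begin{proof}[Proof of Proposition~\ref{prop:match}]
For small enough $c$, the function $r$ of Lemma~\ref{lem:small} has $\|r\|_1\le\eps_1$ and
$\|r\|_\infty\le1/2$. Define
\[
\eta_0=(1-|r|)\,\sign-r\;,\qquad\eta_1=(1-|r|)\,\sign-\chi\;.
\]
Both take values in $[-1,1]$, and $\eta_0^{\le k}=\eta_1^{\le k}$. Under $\eta_0$, the halfspace
$\sign(z)$ has error at most $\|r\|_1\le\eps_1$. On $[-a,a]$ we have $|\eta_1|=|r|\le1/2$. So under
$\eta_1$ every classifier has error at least $\pr[|z|\le a]/4=2\eps_2$.

Partition $\R$ into finitely many intervals of Gaussian mass at most $\eps_2$, with $0$ as an
endpoint. On each interval, apply Fact~\ref{fct:lyap} with $q_j=z^j\phi$ to round $\eta_0$ and
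$\eta_1$ to $f_0$ and $f_1$. This preserves the moments of degree at most $k$ and the error of
$\sign(z)$. The error of any other halfspace changes only on the interval that contains its
threshold, and hence by at most $\eps_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}(b)}\label{ssec:star}

In this range the single direction $v=T_1/\|T_1\|$ suffices, and we need only stars. Let
$\eps'=A_1\eps_1\sqrt\ell$ and $\lambda=c_1\eps_2^2/\eps'\le1$. Here $A_1\ge1$ is a large constant,
$c_1$ is a small constant, and $A$ is large compared to both $A_1$ and $1/c_1$. Choose
$k=O(\ell/\lambda^2)=O((\eps_1\ell)^2/\eps_2^4)$ with $(1+\lambda^2)^{-k/2}\le\eps_1$.

By Lemma~\ref{lem:trees}, $O_{\eps_1,\eps_2}(d^{1-1/(k+1)})$ samples give $\E[y]$ and
$T_j[T_1,\dots,T_1]$, for $1\le j\le k$, within any fixed $\delta=\delta(\eps_1,\eps_2)$. We take
$\delta$ sufficiently small. The case $j=1$ is $\|T_1\|^2$. Let $\hat\mu$ be the estimate of
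$\E[y]$. The tester has three steps.
\begin{enumerate}
\item If $(1-|\hat\mu|)/2\le\eps_2/2$, accept.
\item If the estimate of $\|T_1\|^2$ is below $(\eps_2/4)^2$, reject.
\item Let $z=\dotp{v}{x}$, choose $b$ with $\E[\sign(z-b)]=\hat\mu$, and put
$\rho(z)=2\Phi((z-b)/\lambda)-1$. Estimate
\[
S=\E\big[(\sign(z-b)-y)\rho(z)\big]=2\,\E\big[\Ind\{y\ne\sign(z-b)\}\,|\rho(z)|\big]
\]
within $2\eps'$, and accept if and only if the estimate is at most $4\eps'$.
\end{enumerate}

We first check that Step 3 can be carried out. The function $\rho$ is the image of a halfspace under
the Gaussian noise operator with correlation $(1+\lambda^2)^{-1/2}$, so
$\|\rho-\rho^{\le k}\|_2\le\eps_1$. After Step 2 we have $\|T_1\|\ge\eps_2/5$. So the numbers
$\E[yh_j(z)]=T_j[T_1,\dots,T_1]/(\sqrt{j!}\,\|T_1\|^j)$ are known as accurately as we wish. They
determine $\E[y\rho(z)]$ within $2\eps_1$, and the other term of $S$ depends only on $b$ and
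$\lambda$.

Suppose that $\opt\ge\eps_2$. Both labels then have probability at least $\eps_2$, so Step 1 does not
accept. If we reach Step 3, then $\sign(z-b)$ errs with probability at least $\eps_2$, whereas
$\pr[|z-b|\le\eps_2/2]\le\eps_2/2$. Therefore
\[
S=\Omega\big(\eps_2\min\{1,\eps_2/\lambda\}\big)=\Omega\big(\min\{\eps_2,\eps'/c_1\}\big)\;,
\]
which exceeds $6\eps'$ by our choice of constants. The tester rejects.

Suppose that $\opt\le\eps_1$ and that Step 1 does not accept. Let $f(x)=\sign(\dotp{w}{x}-b')$ be
optimal. Both values of $f$ have probability at least $\eps_2/3$, so we may take $\|w\|=1$, and
$2\phi(b')\ge\eps_2/2$. Since $y=f(x)$ outside an event of probability at most $\eps_1$, the Gaussian
tail bound gives
\[
\|T_1-2\phi(b')w\|=\|\E[(y-f(x))x]\|=O(\eps_1\sqrt\ell)\le\eps_2/8\;.
\]
So Step 2 does not reject, and the angle between $v$ and $w$ is $O(\eps_1\sqrt\ell/\phi(b'))$. By
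Fact~\ref{fct:half}(ii), $f$ and $\sign(z-b')$ disagree with probability $O(\eps_1\sqrt\ell)$.
Moving the threshold from $b'$ to $b$ changes at most $\eps_1+\delta$ of the mass. Hence
$\sign(z-b)$ has error at most $\eps'$, so $S\le2\eps'$ and the tester accepts. \qed

\end{document}
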